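# Top Singular Value in General Sum-Products of Gaussian Matrices: A Sharp Depth Threshold for Free Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the top singular value of an arbitrary real linear combination of products of $N$ independent $n\times n$ real Gaussian matrices. Each product takes one factor from each of $N$ layers, and different products may share factors. We prove that the top singular value is asymptotic to the norm of the corresponding free operator, uniformly in the coefficients and in the number of matrices, if and only if $N=o(n^{2/3})$. For $n^{2/3}\ll N\le n/\log^7 n$, the worst-case ratio of the two is of order $N^{3/2}/n$.

## 1 Introduction

Let $G_{t,i}$, for $t\in[N]$ and $i\in[m]$, be independent $n\times n$ matrices with i.i.d. $\mathcal N(0,1/n)$ entries. We call $t$ the layer and $i$ the colour. Our subject is the top singular value $s_1(X)$ of the general sum-product

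$$X:=\sum_{w\in[m]^N}a_w\,G_{N,w_N}\cdots G_{1,w_1},\tag{1}$$

where $a\ne0$ is a deterministic real tensor. All of $N$, $m$ and $a$ may depend on $n$. The model includes the input-output map of any linear network on a layered graph with $n\times n$ Gaussian blocks on its edges, with or without weight sharing inside a layer.

Huang and Hanin [HH] studied the case $a_w=m^{-1/2}\mathbf 1\{w_1=\dots=w_N\}$, a sum of $m$ independent products. They approximate $\log s_1(X)$ by the free energy of a random energy model, with an error that includes a term of order $\log n$. For $N=o(n)$ and $m\to\infty$, this places $s_1(X)$ between $n^{-c}$ and $n^{c}$.

Free probability offers a much sharper prediction, for every $a$. It is the norm of

$$x:=\sum_{w\in[m]^N}a_w\,c_{N,w_N}\cdots c_{1,w_1},$$

where the $c_{t,i}$ are free circular variables of variance one. The prediction is correct when $N$, $m$ and $a$ are fixed [HT, S]. For a single product it stays correct as long as $N=o(n)$ [LZ], and one might expect the same range for sums. We show that the true range is smaller, and determine it exactly.

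**Theorem 1 (Sharp depth threshold).** *Let $N=N(n)$ and $n\to\infty$. The following are equivalent:*

*(i) $s_1(X)/\|x\|\to1$ in probability, for every choice of $m=m(n)$ and $a=a(n)$;*

*(ii) $N=o(n^{2/3})$.*

Sufficiency comes from estimates whose error terms do not depend on $m$ or $a$.

**Theorem 2 (Comparison with the free model).** *The following hold for all $m$ and $a$.*

*(i) There is a universal constant $C$ such that, if $n\ge C$ and $N\le n/\log^7n$, then with probability at least $1-1/n$,*

$$s_1(X)\le\Big(1+\frac{CN^{3/2}}{n}+\frac{C}{\log n}\Big)\|x\|.$$

*(ii) For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that, for all $n$ and $N$,*

$$\mathbb P\big(s_1(X)\le(1-\epsilon)\|x\|\big)\le C_\epsilon N^3/n^2 .$$

Necessity comes from a sum-product with two interlaced summation indices. For $N\ge 3d+4$, let

$$X=\frac1m\sum_{i,j\le m}B'_j\,Z_3\,A'_i\,Z_2\,B_j\,Z_1\,A_i .\tag{2}$$

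Here $A_i=G_{1,i}$, $B_j=G_{d+2,j}$, $A_i'=G_{2d+3,i}$ and $B'_j=G_{N,j}\cdots G_{3d+4,j}$. Each $Z_k$ is the product of the matrices $G_{t,1}$ over the $d$ layers in between. This is of the form (1).

**Theorem 3 (Failure of the free prediction).** *Suppose that $d=o(n)$ and $d^3/n^2\to\lambda\in(0,\infty]$. If $m=m(n)$ grows sufficiently fast, then the model (2) has $\|x\|\le2+o(1)$, while:*

*(i) if $\lambda<\infty$, then $s_1(X)\ge e(\lambda)-o_{\mathbb P}(1)$, where $e(\lambda):=\min_{b>0}(b^{-1}+b+\lambda b^3)>2$;*

*(ii) if $\lambda=\infty$, then $s_1(X)\ge(1-o_{\mathbb P}(1))\,d^{3/2}/n$.*

**Remark 1 (Two matrices per layer).** The exponent $2/3$ is not caused by the large value of $m$. Section 6.4 gives an example with $m=2$ and $N\sim60n^{2/3}$ in which $s_1(X)/\|x\|$ does not tend to $1$ in probability.

**Remark 2 (Repeated factors).** It matters that the factors within each product are independent. The matrix $m^{-1/2}\sum_iG_{1,i}^2$ has mean $(\sqrt m/n)I$, while its free counterpart has norm at most $3$. For such polynomials no comparison is uniform in $m$, even in degree two.

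The theorems describe two regimes.

**Free regime, $N=o(n^{2/3})$.** No choice of coefficients or weight sharing separates $s_1(X)$ from $\|x\|$. In particular, in this range the top singular value in the model of [HH] is determined up to a factor $1+o(1)$, for every $m$.

**Non-free regime, $n^{2/3}\ll N\le n/\log^7n$.** Theorem 2(i) and Theorem 3(ii), with $d=\lfloor(N-4)/3\rfloor$, show that the worst-case ratio $s_1(X)/\|x\|$ is of order $N^{3/2}/n$. This happens although $N/n\to0$. The reason is that the sums over $i$ and $j$ in (2) make the three shared blocks act as the tensor product $n^{-1}Z_3\otimes Z_2^\top\otimes Z_1$. Each block has norm of order $\sqrt d$, so the tensor product has norm of order $d^{3/2}/n$. The free model does not see it.

**Related works.** Three lines of work are closest to ours.

- For a single product, $\|x\|^2=(N+1)^{N+1}/N^N$. Tracy–Widom fluctuations around this value for $N=o(n)$ were proved in [LWW] for complex matrices and in [LZ] for real ones.
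- Strong convergence for a fixed polynomial is due to [HT, S]. The quantitative versions [BC, CGV] allow matrix coefficients of very large dimension, but their estimates depend on the degree and on the number of matrices. The sharp inequalities of [BBvH] concern matrices that are linear in the Gaussians. Their extension to matrix chaos [BLNvH] loses constants depending on the degree.
- On the free side, the strong Haagerup inequality $\|x\|\le C\sqrt N\|a\|_2$ is due to [KS], and was refined in terms of flattenings of $a$ in [dlS].

We know of no earlier result that gives the norm to leading order, uniformly in the coefficients, at a degree that is a power of $n$.

**Proof techniques.** We first write multiplication by $X$ as a deterministic operator $T_0+T_1/n+T_2/n^2+\cdots$ on a space of diagrams, with $\|T_0\|=\|x\|$. Fock space operators were recently used to bound Gaussian series in [BKNPW], and our diagram moves are those of the classical loop equations. We then bound $T_j$ by a weighted count of these moves. The operator $T_1$ needs more care, since counting alone loses logarithmic factors. We remove them by an almost-orthogonality argument in the style of the Cotlar–Stein lemma. The lower bound uses test vectors of bounded complexity, in the spirit of the universal lower bounds of [BC].

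**Organization.** Section 2 constructs the operators $T_j$. Section 3 states the two main estimates, which are proved in Sections 4 and 5. Section 6 deduces the theorems. Throughout, $\operatorname{tr}$ is the normalized trace, and $C$ is a universal constant that may change from line to line.

## 2 Reduction to operators on diagrams

We will repeatedly use a standard form of the Cauchy–Schwarz inequality.

**Lemma 4.** *Let $f_1,\dots,f_r$ each depend on some of a finite list of finitely-valued variables. If every variable occurs in at least two of the $f_i$, then the sum of $\prod_i|f_i|$ over all variables is at most $\prod_i\|f_i\|_2$.*

*Proof.* Sum out one variable at a time, using Hölder's inequality and $\|\cdot\|_{\ell^k}\le\|\cdot\|_{\ell^2}$ for $k\ge2$. ∎

### 2.1 The free model

Consider the full Fock space whose orthonormal basis consists of the words in the letters $(t,i,\pm)$. Let $\Omega$ be the empty word, and let $\ell_{t,i,\pm}$ be the creation operators. We may take $c_{t,i}=\ell_{t,i,+}+\ell_{t,i,-}^*$. The vacuum state is faithful on the $C^*$-algebra these generate [NS], so

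$$\|x\|=\lim_{p\to\infty}\langle\Omega,(x^*x)^p\Omega\rangle^{1/2p}.\tag{3}$$

Since $\ell_\alpha^*\ell_\beta=0$ for $\alpha\ne\beta$, we have the familiar decomposition $x=\sum_{l=0}^Nx_l$, where

$$x_l:=\sum_wa_w\,\ell_{N,w_N,+}\cdots\ell_{l+1,w_{l+1},+}\;\ell^*_{l,w_l,-}\cdots\ell^*_{1,w_1,-}.$$

Let $M_l$ be the tensor $a$ viewed as a matrix, with rows indexed by $(w_{l+1},\dots,w_N)$ and columns by $(w_1,\dots,w_l)$. Write $\|M\|_4^4=\operatorname{Tr}(M^\top M)^2$. Then

$$\|a\|_2\le\|x\|\le\sum_{l=0}^N\|M_l\|,\qquad \sum_{l=0}^N\|M_l\|_4^4=\|x^*x\Omega\|^2\le\|x\|^4.\tag{4}$$

Indeed, $\|x\Omega\|=\|a\|_2$. Distinct products of creation operators of equal length are isometries with orthogonal ranges, so $\|x_l\|\le\|M_l\|$. Finally, the coefficients of $x^*x\Omega$ on words of length $2l$ are the entries of $M_l^\top M_l$.

### 2.2 Diagrams and sweeps

We place layer $t$ between *levels* $t-1$ and $t$. Levels $0$ and $N$ are boundary levels, and the others are interior. An *edge* has a layer $t$, a colour $i$, and two ends, at levels $t-1$ and $t$.

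A *diagram* consists of:

- finitely many edges;
- two additional ends, the *root* at level $0$ and the *tip* at some level;
- a perfect matching of all the ends, in which matched ends have the same level.

Thus a diagram is a path from the root to the tip, together with some closed loops. We identify a path with the word that records the layer, colour and direction of its edges. In particular, $\Omega$ is the diagram without edges.

Let $\mathcal H$ be the span of the isomorphism classes of diagrams whose tip is at a boundary level. We define $\langle\Delta,\Delta'\rangle$ to be the number of isomorphisms from $\Delta$ to $\Delta'$.

There are three moves. In the first two, the tip crosses an adjacent layer $t$.

- **Push.** Add an edge in layer $t$. Its near end takes the place of the tip, and the tip is matched to its far end.
- **Pop.** This is allowed if the tip is matched to an edge in layer $t$. Delete that edge, and let the tip take the place of its far end.
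- **Jump.** Choose an end at the level of the tip, other than the tip and its partner. Match the tip to it, and match their former partners to each other.

The reverse of a push is a pop, and the reverse of a jump is a jump.

A *sweep* is a sequence of moves that takes the tip from one boundary level to the other, crossing each layer once. It is *direct* if every jump is immediately followed by a pop. We only use direct sweeps and their reverses, and write $\bar\sigma$ for the reverse of $\sigma$.

Sweeps are specified without colours. For a family $\mathcal T$ of sweeps that is invariant under isomorphism, set

$$T_{\mathcal T}\Delta:=\sum_{\sigma\in\mathcal T\text{ starting at }\Delta}\ \sum_wa_w\,\sigma_w(\Delta).$$

Here $\sigma_w(\Delta)$ is the result of $\sigma$ when an edge pushed in layer $t$ receives colour $w_t$. It is zero unless each edge popped in a layer $t$ has colour $w_t$. Let $T_j$ be this operator for the family of all direct sweeps with $j$ jumps.

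**Lemma 5.** *For every $p\ge1$,*

$$\mathbb E\operatorname{tr}(X^\top X)^p=\Big\langle\Omega,\Big(\sum_{j=0}^Nn^{-j}T_j\Big)^{2p}\Omega\Big\rangle.\tag{5}$$

*Moreover $\|T_0\|=\|x\|$, and the restriction of $x$ to the span of the paths with tip at level $0$ also has norm $\|x\|$.*

*Proof.* We associate a random vector $\Phi(\Delta)\in\mathbb R^n$ with each diagram. Assign an index in $[n]$ to each matched pair. An edge of layer $t$ and colour $i$ then selects an entry of $G_{t,i}$, whose row is the index at level $t$ and whose column is the index at level $t-1$. Let $\Phi(\Delta)_k$ be the sum of the Wick products of the selected entries, over all assignments that give the root index $1$ and the tip index $k$. Then $\Phi(\Omega)=e_1$, and $\mathbb E\Phi(\Delta)=0$ for $\Delta\neq\Omega$.

Suppose the tip is at level $t-1$, and multiply $\Phi(\Delta)$ by $G_{t,i}$. The rule for Wick products [J, Chapter 3] is

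$$g\,{:}g_1\cdots g_k{:}\;=\;{:}g\,g_1\cdots g_k{:}+\sum_s\mathbb E[gg_s]\;{:}\prod_{s'\ne s}g_{s'}{:}\,.$$

The first term is a push of colour $i$. Each other term deletes an edge of layer $t$ and colour $i$, identifies its near index with that of the tip, and carries a factor $1/n$. If this edge was matched to the tip, their common index is summed freely and cancels the factor $1/n$. This is a pop. Otherwise the term is $1/n$ times a jump followed by a pop.

The same holds for $G_{t,i}^\top$ when the tip is at level $t$. Hence the right side of (5) equals $\mathbb E\,e_1^\top(X^\top X)^pe_1$. This is the left side, because the law of $X$ is invariant under right multiplication by orthogonal matrices.

An automorphism of a diagram fixes its path. So $\mathcal H$ is the tensor product of the span of the paths, which are orthonormal, with the span of the collections of loops. Pushes and pops act on the first factor as creation and annihilation operators. Thus $T_0$ acts as $x\otimes1$ or $x^*\otimes1$, according to the level of the tip. The claims about norms now follow from (3). ∎

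## 3 Corrections to the free model

Consider a diagram with its tip at a boundary level. A matched pair at an interior level is *straight* if it joins edges of different layers. Otherwise it is a *turn*. A *run* is a maximal chain of edges joined by straight pairs.

Let $\nu(\Delta)$ be the number of turns, and let $k_t$ be the number of edges in layer $t$. Each extremity of a run lies in a turn or at a boundary level, so

$$\#\{\text{runs}\}=\nu(\Delta)+(k_1+k_N)/2.\tag{6}$$

Each $k_t$ is at most the number of runs. Let $\Pi_R$ be the projection onto the finite-dimensional span of the diagrams with at most $R$ runs. Our first estimate gives the upper bound on $s_1(X)$.

**Proposition 6.** *A direct sweep with $j$ jumps increases the number of runs by at most $2j+2$. For all $R\ge1$ and $j\ge2$,*

$$\|\Pi_RT_1\Pi_R\|\le C\big(N^{3/2}+NR^9\big)\|x\|,\qquad \|\Pi_RT_j\Pi_R\|\le\sqrt N\,(CNR)^j\,\|x\|.$$

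We will take $R$ to be a power of $\log n$. Theorem 1 has no logarithmic loss because the term $N^{3/2}$ carries no factor of $R$.

Our second estimate gives the lower bounds. For a linear combination $\xi$ of paths, let $W(\xi)$ be the $n\times n$ matrix defined like $\Phi(\xi)$, but with the index of the root serving as the column index. For example, $W(x\Omega)=X$.

**Proposition 7.** *For each $q\ge1$ there are $c_q,C_q>0$ with the following property. Let $N\le c_qn$ and $\|a\|_2=1$. Let $\xi$ and $\zeta$ be unit linear combinations of paths with at most $q$ runs, with tips at levels $0$ and $N$ respectively. Then*

$$\begin{aligned}
\big\|\operatorname{tr}W(\xi)^\top W(\xi)-1\big\|_{L^2}&\le C_qN/n\quad\text{(and likewise for $\zeta$)},\\
\big\|\operatorname{tr}W(\zeta)^\top XW(\xi)-\langle\zeta,x\xi\rangle\big\|_{L^2}&\le C_qN^{3/2}/n,\\
\big\|\operatorname{tr}(X^\top X)^2-\|x^*x\Omega\|^2\big\|_{L^2}&\le C_qN^{2}/n .
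\end{aligned}$$

## 4 Proof of Proposition 6: Counting sweeps

### 4.1 A weighted count

We distinguish three kinds of *events* in a direct sweep or its reverse.

- An *exit* is a pop followed immediately by a push.
- An *entry* is a push, a jump and a pop, in this order. Its *landing run* is the run of the starting diagram that contains the popped edge.
- A *switch* is any other jump. It lies between two pops, between two pushes, or at a boundary level.

A push cannot be followed immediately by a pop, because the tip is then matched to an edge in the layer just crossed. Hence there is an entry between any two exits. A sweep is determined by its starting diagram, the type of its first crossing, and its events.

Give a sweep from $\Delta$ to $\Delta'$ the *weight* $h(\Delta')/h(\Delta)$, where $h(\Delta):=N^{-\nu(\Delta)/2}$. At an interior level without an event, the sweep only adds or removes a straight pair. So the weight is a product over the events, with a factor $N^{-1/2}$ for each turn gained and $N^{1/2}$ for each turn lost.

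**Lemma 8.** *An exit or an entry changes $\nu$ by $\pm1$. A switch in a direct sweep does not increase $\nu$. If the starting diagram has at most $R$ runs, then, given the earlier events, the total weight of the options for the next event is at most:*

*(i) $2\sqrt N$ for an exit;*

*(ii) $2\sqrt N$ for an entry with a prescribed landing run, and hence $2R\sqrt N$ for any entry;*

*(iii) $CNR$ for a switch, and $R+1$ for a switch at a boundary level.*

*Proof.* By symmetry we may assume that the sweep goes upward. At an interior level $l$, call an end low if its edge lies in layer $l$, and high if it lies in layer $l+1$. The turns are the pairs of ends of the same kind. The matching at level $l$ is untouched until the sweep crosses layer $l$.

An exit at level $l$ replaces the low end of the popped edge by the high end of the pushed edge. This removes a turn if the run being popped ends at level $l$, and creates one otherwise. The total weight is at most $N^{1/2}+N\cdot N^{-1/2}$.

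An entry at level $l$ replaces the high end of the popped edge by the low end of the pushed edge. This removes a turn if the landing run begins at level $l$, and creates one otherwise. The level and the landing run determine the entry, which gives (ii).

A jump between two pops deletes one low end and one high end, and joins their partners. If both ends were in turns, then $\nu$ decreases by $2$. This can happen only at the level where the run being popped ends, so there are at most $R$ such options, each of weight $N$. The at most $NR$ other options leave $\nu$ unchanged.

A jump between two pushes is the reverse operation. It has at most $2NR$ options, each of weight at most $1$. A jump at a boundary level has at most $R+1$ options, each of weight $1$. ∎

### 4.2 From counting to operator norms

Set $\eta:=R^{-2}$. Call an interior level $l$ *good* if $\|M_l\|_4\le\eta\|x\|$, and *bad* otherwise. By (4), there are at most $R^8$ bad levels.

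Let $\sigma'$ be a sweep that starts where $\sigma$ ends. We call the pair $(\sigma,\sigma')$ *weak* if, for some good level $l$, the edges pushed by $\sigma$ and popped by $\sigma'$ occupy exactly the layers on one side of $l$.

**Lemma 9.** *Let $\mathcal T$ be a family of sweeps in one direction between diagrams with at most $R$ runs, and let $\bar{\mathcal T}$ be the family of their reverses. Define weights using any positive function $h$ of uncoloured diagrams. When $\sigma'$ follows $\sigma$, multiply its weight by $\eta$ if $(\sigma,\sigma')$ is weak.*

*Suppose that the sweeps in $\bar{\mathcal T}$ that can follow any given sweep in $\mathcal T$ have total weight at most $\Lambda_1$. Suppose the same with the two families exchanged and the bound $\Lambda_2$. Then*

$$\|T_{\mathcal T}\|\le\sqrt{\Lambda_1\Lambda_2}\,\|x\|.$$

*Proof.* Write $T=T_{\mathcal T}$. The quantity $\langle T\Delta,\Delta'\rangle$ is the sum of $a_w$ over coloured sweeps from $\Delta$, each equipped with an isomorphism of its result with $\Delta'$. Reversal is a bijection onto the analogous objects from $\Delta'$ to $\Delta$. Hence $T^*=T_{\bar{\mathcal T}}$.

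Expand $(T^*T)^r\Delta$ as a sum over chains $\sigma_1,\dots,\sigma_{2r}$ of uncoloured sweeps. Fix a chain and the colours of the edges of its final diagram. The corresponding coefficient is a sum of products of $2r$ entries of $a$. Each summed colour belongs to an edge pushed by one sweep and popped by a later one, so it occurs in exactly two factors.

Suppose that $u$ consecutive pairs in the chain are weak. We can choose at least $u/2$ of them that are disjoint. For each chosen pair, first sum over the colours shared by its two sweeps. This replaces two copies of $a$ by $M_l^\top M_l$ or $M_lM_l^\top$, whose $\ell^2$ norm is $\|M_l\|_4^2\le\eta^2\|x\|^2$. By Lemma 4 and $\|a\|_2\le\|x\|$, the coefficient is at most $\eta^u\|x\|^{2r}$ in absolute value.

The ratios of $h$ telescope along a chain, and there are finitely many diagrams with at most $R$ runs. Therefore

$$\|(T^*T)^r\Delta\|\le K\,(\Lambda_1\Lambda_2)^r\|x\|^{2r},$$

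with $K$ independent of $r$. Taking $r$-th roots bounds the spectral radius of $T^*T$, which equals $\|T\|^2$. ∎

### 4.3 Proof body of Proposition 6

A direct sweep with $j$ jumps has at most $j$ entries and $j+1$ exits. By Lemma 8 it increases $\nu$ by at most $2j+1$. The first claim now follows from (6).

From here on, all sweeps go between diagrams with at most $R$ runs. The norm of $\Pi_RT_j\Pi_R$ is the larger of the norms of its upward and downward parts. We treat the upward part, as the other is identical.

Consider a sweep with $j$ jumps, of which $b$ are entries. It has at most $b+1$ exits and $j-b$ switches. There are at most $C^j$ possible sequences of event types. By Lemma 8, each has total weight at most

$$(2\sqrt N)^{b+1}(2R\sqrt N)^b(CNR)^{j-b}.$$

The same is true for the reverses. Lemma 9 gives the bound on $T_j$ for $j\ge2$.

A direct sweep with one jump is described by levels $0\le l_1\le l_2<l_3\le N$. It consists of four blocks,

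$$\text{pops in }(0,l_1],\qquad\text{pushes in }(l_1,l_2],\qquad\text{pops in }(l_2,l_3],\qquad\text{pushes in }(l_3,N],$$

with the jump at level $l_2$. We divide these sweeps into four cases and add the resulting norms.

*Case 1: $l_1=0$ or $l_3=N$.* Such a sweep has either a single switch, or at most one exit together with an entry or a boundary switch. The total weight is at most $CNR$, and likewise for the reverses. The contribution to the norm is at most $CNR\|x\|$.

*Case 2: not Case 1, and some exit is at a bad level.* We split further according to whether $l_1=l_2$, which exit is the first at a bad level, and the value $l$ of that level. This gives at most $3R^8$ families. For each, use the function $h$ that ignores turns at level $l$. The exit at $l$ then has one option, of weight $1$. The other events occur at other levels, and are either one switch or an entry and an exit. They have total weight at most $CNR$. The total contribution is at most $CNR^9\|x\|$.

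*Case 3: $0<l_1=l_2<l_3<N$, with $l_3$ good.* There is one switch and one exit, so the total weight is at most $CRN^{3/2}$ in each direction. A sweep $\sigma$ of this family pushes only in the layers $(l_3,N]$. A reversed sweep $\sigma'$ that follows it pops only in the layers $(l_3',N]$, starting from the tip. Their common edges occupy the layers above the good level $\max(l_3,l_3')$. So every such pair is weak, and Lemma 9 gives the contribution

$$C\sqrt\eta\,RN^{3/2}\|x\|=CN^{3/2}\|x\|.$$

*Case 4: $0<l_1<l_2<l_3<N$, with $l_1$ and $l_3$ good.* These sweeps and their reverses have the same form: four nonempty blocks, separated by an exit, an entry and an exit. For a prescribed landing run, their total weight is at most $8N^{3/2}$.

The *tip run* of a diagram is the run matched to the tip. Call a sweep *inner* if its landing run is the tip run of its starting diagram. We split Case 4 into four families, according to whether $\sigma$ is inner and whether $\bar\sigma$ is inner.

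Fix one such family $\mathcal T$. Let $\sigma,\sigma'$ be consecutive sweeps, one from $\mathcal T$ and one from $\bar{\mathcal T}$ in either order, and let $\Delta$ be the diagram between them. Both $\bar\sigma$ and $\sigma'$ start at $\Delta$, and either both are inner or neither is. Let $P$ be the tip run of $\Delta$, and let $Q$ and $Q'$ be the landing runs of $\bar\sigma$ and $\sigma'$.

We claim that $(\sigma,\sigma')$ is weak whenever $Q'\notin\{P,Q\}$. In that case $\sigma'$ is not inner, so neither is $\bar\sigma$, and the runs $P,Q,Q'$ are distinct. The edges pushed by $\sigma$ form its second block, which lies in $Q$, and its fourth block, which lies in $P$. The edges popped by $\sigma'$ form its first block, which lies in $P$, and its third block, which lies in $Q'$. The common edges are therefore those shared by the two blocks in $P$. Both blocks are adjacent to the tip, so their intersection is the shorter one. It occupies the layers on one side of an exit level, which is good. This proves the claim.

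Thus at most two landing runs fail to gain the factor $\eta$. We may take

$$\Lambda_1=\Lambda_2=8N^{3/2}(2+R\eta)\le24N^{3/2}$$

in Lemma 9. Case 4 contributes at most $96N^{3/2}\|x\|$, which completes the proof. ∎

## 5 Proof of Proposition 7: Traces of Wick products

Each quantity is the normalized trace of a product of $r\le4$ factors of the form $W(\cdot)$ or $W(\cdot)^\top$. We must show that the error is at most $C_qN^{r/2}/n$. A component of $\xi$ along $\Omega$ gives a multiple of the identity and only lowers $r$. By multilinearity, we may therefore assume that all paths are nonempty and $r\ge1$.

The *shape* of a path is the path without its colours. Let $f_i(\omega)$ be the $\ell^2$ norm of the coefficients of the $i$-th factor on paths of shape $\omega$. Then $\|f_i\|_2\le1$.

**Wick expansion.** Take $b\in\{1,2\}$ copies of the trace. The expectation of their product is a sum over shapes $\omega_1,\dots,\omega_{rb}$ and over pairings of their edges. Paired edges lie in the same layer and, since we use Wick products, in different factors [J, Chapter 3].

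A pairing glues the $b$ closed walks, viewed as polygons, into a closed surface with $V$ vertices and $E$ edges. It contributes $n^{-g}$ times a sum over colours, where $g:=E-V+b$. By Lemma 4, the sum over colours is at most $\prod_if_i(\omega_i)$ in absolute value.

For $b=1$, Euler's formula gives $g\ge0$. Equality holds exactly for the non-crossing pairings that pair edges of opposite directions. These sum to the centring constants in the proposition:

- With two factors, the paths must be paired edge by edge, which gives the inner product.
- With three factors, the last $l$ edges of $\xi$ are paired with the first $l$ edges of $X$, and everything else is paired with $\zeta$. This gives $\sum_l\langle\zeta,x_l\xi\rangle$.
- With four factors, we obtain the free Wick formula for $\langle\Omega,(x^*x)^2\Omega\rangle$.

The variance is the sum over connected pairings with $b=2$, for which $g\ge2$.

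Define the *excess* of a pairing as $\sum_v(\deg v-2)_+$. A vertex of degree one can occur only where two factors meet. Hence the excess is at most

$$2E-2V+rb=2g+(r-2)b.\tag{7}$$

**Counting.** We claim that, for every $s\ge0$,

$$\sum_{\omega_1,\dots,\omega_{rb}}\#\{\text{pairings of excess at most }s\}\prod_if_i(\omega_i)\le C_q^{s+1}N^{s/2}.\tag{8}$$

Fix the shapes. Each layer contains at most $8q$ edges. Mark the boundary levels and the levels at which some shape has a turn. There are at most $8q+2$ marked levels.

Let $u$ be the number of interior levels at which exactly one factor has a turn. The vertex containing such a turn cannot have degree one. It cannot have degree two either, since its two edges would then be paired with a turn of another factor. So each of these $u$ levels contributes at least $1$ to the excess.

At an unmarked level $l$, the edges around each vertex alternate between layers $l$ and $l+1$, so all degrees are even. If they all equal two, then the pairing in layer $l$ determines the pairing in layer $l+1$. Otherwise the level contributes at least $2$ to the excess, and there are at most $(s-u)/2$ such exceptional levels.

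A pairing is determined by the exceptional levels, together with its restriction to the layer above each marked or exceptional level. Hence there are at most $C_q^{s+1}N^{(s-u)/2}$ pairings.

Now we sum over the shapes. A shape is determined by the list of levels at which it changes direction. In at most $C_q$ ways, fix the lengths of these lists, the entries equal to $0$ or $N$, and the pattern of coincidences among all other entries. The distinct interior values are then the summation variables, and exactly $u$ of them occur in only one $f_i$. For each of these $u$ variables, insert the constant function $1$, whose $\ell^2$ norm is at most $\sqrt N$. Lemma 4 bounds the sum of $\prod_if_i(\omega_i)$ by $N^{u/2}$. This proves (8).

**Conclusion.** By (7) and (8), the error in the mean and the variance are bounded respectively by

$$\sum_{g\ge1}n^{-g}C_q^gN^{g+r/2-1}\qquad\text{and}\qquad\sum_{g\ge2}n^{-g}C_q^gN^{g+r-2}.$$

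For $N\le c_qn$ with $c_q$ small, these are at most $C_qN^{r/2}/n$ and $C_qN^r/n^2$, after enlarging $C_q$. ∎

## 6 Proofs for the main results

### 6.1 Proof of Theorem 2

We normalize $\|a\|_2=1$, so that $\|x\|\ge1$.

**(i)** Set $L=\lceil\log n\rceil$, $p=L^2$, $k_0=L^3$ and $R=4p+2k_0$. Expand (5), and split the terms according to the total number $k$ of jumps.

If $k\le k_0$, then by Proposition 6 every diagram between two sweeps has at most $R$ runs. These terms contribute at most $\big(\sum_jn^{-j}\|\Pi_RT_j\Pi_R\|\big)^{2p}$.

Our assumption on $N$ gives $NR^2/n\to0$. So, for large $n$,

$$\sum_{j\ge2}\sqrt N\,(CNR/n)^j\le N^{3/2}/n .$$

Also $NR^9\le N^{3/2}+R^{27}$. Lemma 5 and Proposition 6 now give

$$\sum_jn^{-j}\|\Pi_RT_j\Pi_R\|\le(1+\delta)\|x\|,\qquad\delta:=\frac{CN^{3/2}}n+\frac C{\log n}.$$

For $k>k_0$, let $F_k$ be the number of chains of $2p$ direct uncoloured sweeps from $\Omega$ to $\Omega$ with $k$ jumps. By Lemma 4, each chain contributes at most $n^{-k}$ in absolute value.

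To bound $F_k$, apply (5) to a single product $Z$ of $N$ Gaussian matrices of dimension $n_0:=Np\le n/e$. Since $\|Ze_1\|^2$ is a product of $N$ independent $\chi^2_{n_0}/n_0$ variables,

$$\sum_kF_kn_0^{-k}=\mathbb E\operatorname{tr}(Z^\top Z)^p\le n_0^{p}\,\mathbb E\|Ze_1\|^{2p}=n_0^p\prod_{s=0}^{p-1}\Big(1+\frac{2s}{n_0}\Big)^N\le(en_0)^p\le n^p.$$

The first inequality uses $\operatorname{Tr}A^p\le(\operatorname{Tr}A)^p$ for $A\succeq0$, and Jensen's inequality. It follows that $\sum_{k>k_0}F_kn^{-k}\le e^{-k_0}n^p\le1$. Altogether,

$$\mathbb E\,s_1(X)^{2p}\le n\,\mathbb E\operatorname{tr}(X^\top X)^p\le2n(1+\delta)^{2p}\|x\|^{2p}.\tag{9}$$

Markov's inequality completes the proof, because $(2n^2)^{1/2p}\le1+C/\log n$.

**(ii)** We first find test vectors with few runs. When $x$ acts on a path with tip at level $0$, it does one of two things. Either it pops a proper part of the last run (possibly nothing) and adds a new run, or it pops the whole last run and prolongs the preceding one (possibly by nothing). So it changes the number of runs by exactly one.

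Fix $q\ge2$. For $j\in\mathbb Z$, let $P_j$ project onto the paths with between $j+1$ and $j+q$ runs. For unit combinations of paths $\xi$ and $\zeta$, with tips at levels $0$ and $N$,

$$\sum_j\langle P_j\zeta,xP_j\xi\rangle=(q-1)\langle\zeta,x\xi\rangle,\qquad\sum_j\|P_j\zeta\|\,\|P_j\xi\|\le q.$$

By Lemma 5 we get $\sup_j\|P_jxP_j\|\ge(1-1/q)\|x\|$, where $x$ is restricted to paths with tip at level $0$.

For $j\ge1$, the operator $P_jxP_j$ leaves the first $j$ runs unchanged, so it is a direct sum over the choices of these runs. Up to unitary equivalence, each summand depends only on the direction of the $j$-th run and the level at which it ends. Every possibility already occurs for $j=1$ or $j=2$. Hence there are unit vectors $\xi,\zeta$, supported on paths with at most $q+2$ runs, such that

$$\langle\zeta,x\xi\rangle\ge(1-1/q)\|x\|.$$

By the Cauchy–Schwarz inequality,

$$\operatorname{tr}W(\zeta)^\top XW(\xi)\le s_1(X)\,\big(\operatorname{tr}W(\zeta)^\top W(\zeta)\big)^{1/2}\big(\operatorname{tr}W(\xi)^\top W(\xi)\big)^{1/2}.$$

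Take $q=\lceil4/\epsilon\rceil$. We may assume $N\le c_{q+2}n$, since otherwise the claim is trivial for large $C_\epsilon$. By Proposition 7 and Chebyshev's inequality, all three traces are within $\epsilon/4$ of their centring constants, except with probability at most $C_\epsilon N^3/n^2$. On that event,

$$s_1(X)\ge\frac{1-\epsilon/2}{1+\epsilon/4}\,\|x\|>(1-\epsilon)\|x\|.\qquad∎$$

### 6.2 Proof of Theorem 3

The tensor $a$ of (2) is a tensor product of two unit tensors, one carrying $i$ and one carrying $j$. Every interior level separates two occurrences of $i$ or two occurrences of $j$. Hence $\|M_l\|\le m^{-1/2}$ for $0<l<N$, and (4) gives $\|x\|\le2+N/\sqrt m$.

**The limit $m\to\infty$.** Fix $n$ and $N$. By the central limit theorem, the arrays

$$m^{-1/2}\sum_jB'_j\otimes B_j\qquad\text{and}\qquad m^{-1/2}\sum_iA'_i\otimes A_i$$

converge in law to independent arrays of i.i.d. $\mathcal N(0,n^{-2})$ variables. Three of the four indices of each array are contracted with $Z_1,Z_2,Z_3$. Therefore $X$ converges in law to

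$$Y=\Gamma\,(Z_3\otimes Z_2^\top\otimes Z_1)\,\Gamma',$$

where $\Gamma$ and $\Gamma'$ are $n\times n^3$ and $n^3\times n$ matrices with i.i.d. $\mathcal N(0,n^{-2})$ entries, and all five matrices are independent.

Take $m$ so large that $N/\sqrt m\le1/n$ and the laws of $s_1(X)$ and $s_1(Y)$ are within Prokhorov distance $1/n$. It remains to prove (i) and (ii) for $Y$.

Let $\tau_1\ge\tau_2\ge\cdots$ be the singular values of $n^{-1}Z_3\otimes Z_2^\top\otimes Z_1$. By rotation invariance we may write

$$Y=\sum_k\tau_k\,g_kh_k^\top,$$

where the $g_k$ and $h_k$ are i.i.d. $\mathcal N(0,I/n)$ vectors independent of $\tau$. Put $\kappa_r:=n^{-1}\sum_k\tau_k^{2r}$.

For a single product of depth $d$, formula (4) gives $\|x^*x\Omega\|^2=d+1$. Since $d\to\infty$ and $d=o(n)$, Proposition 7 yields

$$\kappa_1=\prod_{k=1}^3\operatorname{tr}Z_k^\top Z_k=1+o_{\mathbb P}(1),\qquad\kappa_2=\frac1{n^2}\prod_{k=1}^3\operatorname{tr}(Z_k^\top Z_k)^2=(1+o_{\mathbb P}(1))\frac{d^3}{n^2}.$$

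From now on we condition on $\tau$.

**(ii)** The variable $g_1^\top Yh_1-\tau_1\|g_1\|^2\|h_1\|^2$ has mean zero and variance at most $\kappa_1/n$. Hence $s_1(Y)\ge(1-o_{\mathbb P}(1))\tau_1-o_{\mathbb P}(1)$. The claim follows from $\tau_1^2\ge\kappa_2/\kappa_1$.

**(i)** Fix $p$. All terms in the Wick expansion of $\mathbb E\operatorname{tr}(Y^\top Y)^p$ are nonnegative. Consider a non-crossing partition of the $2p$ factors into blocks of size $2$ or $4$. It has a block consisting of $2r$ consecutive factors, for some $r\in\{1,2\}$. In that block, pair each two vectors that meet in an inner product, and pair the two outer vectors. The block then evaluates to $\kappa_rI$, and we can remove it and repeat. Distinct partitions give distinct pairings, so

$$\mathbb E\,s_1(Y)^{2p}\ge\mathbb E\operatorname{tr}(Y^\top Y)^p\ge\mu_p-o_{\mathbb P}(1),$$

where $\mu_p$ is the sum over these partitions of $\lambda^{\#\{\text{blocks of size }4\}}$.

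Decomposing according to the block containing $1$ shows that $F(z)=1+\sum_{p\ge1}\mu_pz^{2p}$ satisfies

$$F=1+(zF)^2+\lambda(zF)^4 .$$

If the series converges at $z>0$, then $b=zF(z)$ satisfies $1/z=b^{-1}+b+\lambda b^3\ge e(\lambda)$. Thus $\limsup_p\mu_p^{1/2p}\ge e(\lambda)$.

It remains to show that $s_1(Y)$ concentrates. We use Pisier's inequality [P, Theorem 2.2]: for a locally Lipschitz function $f$ of a standard Gaussian vector,

$$\|f-\mathbb Ef\|_{L^{2p}}\le C_p\big\||\nabla f|\big\|_{L^{2p}}.$$

For $f=s_1(Y)$ we have $|\nabla f|^2\le(\|\Sigma_g\|+\|\Sigma_h\|)/n$, where $\Sigma_g=\sum_k\tau_k^2g_kg_k^\top$ and $\Sigma_h$ is defined likewise. A direct computation gives $\mathbb E\operatorname{Tr}\Sigma_g^2\le n\kappa_1^2+3n\kappa_2$.

The quantity $\operatorname{Tr}\Sigma_g^2$ dominates $\|\Sigma_g\|^2$ and is a Gaussian polynomial of degree four. Its $L^p$ norm is therefore at most $C_p$ times its $L^1$ norm [J, Chapter 5]. Hence $\|f-\mathbb Ef\|_{L^{2p}}=O_{\mathbb P}(n^{-1/4})$, and so $s_1(Y)\ge\mu_p^{1/2p}-o_{\mathbb P}(1)$. Since $p$ is arbitrary, (i) follows. ∎

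### 6.3 Proof of Theorem 1

If $N=o(n^{2/3})$, the two parts of Theorem 2 give $s_1(X)/\|x\|\to1$ in probability.

Otherwise, there is $\epsilon>0$ such that $N\ge4\epsilon n^{2/3}$ along a subsequence. Take $d=\lfloor\epsilon n^{2/3}\rfloor$, so that eventually $3d+4\le N$. Along this subsequence, Theorem 3(i) provides $m$ and $a$ with

$$s_1(X)/\|x\|\ge e(\epsilon^3)/2-o_{\mathbb P}(1).$$

Since $e(\epsilon^3)>2$, the ratio does not tend to $1$. ∎

### 6.4 Proof of Remark 1

Let $k=\lceil2\log_2n\rceil$, $d=\lceil20n^{2/3}\rceil$ and $N=3d+4k$. In (2), let $i$ and $j$ range over $\{1,2\}^k$, and replace $1/m$ by $2^{-k}$. Let each of $A_i,B_j,A'_i,B'_j$ be a product over $k$ consecutive layers, with colours given by its index. This is a model (1) with $m=2$.

A level $l$ separates at least $\min(l,N-l,k)$ of the $2k$ pairs of layers whose colours are tied together. By (4), for large $n$,

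$$\|x\|\le2\sum_{l\ge0}2^{-l/2}+N/n\le7.$$

All terms in the Wick expansion of $\mathbb E\operatorname{tr}(X^\top XX^\top X)$ are nonnegative. Number the four factors from left to right, and choose layers $l_1,l_2,l_3$ in $Z_1,Z_2,Z_3$ respectively. Use the pairing $\{23,41\}$ in the layers $(0,l_1]\cup(l_2,l_3]$, and $\{12,34\}$ in the others.

The tensor $a$ factorizes across this division of the layers, so the sum over colours equals $1$. There are $2(N+1)-3$ free indices and $2N$ pairs, so the term equals $n^{-2}$. Consequently

$$\mathbb E\,s_1(X)^4\ge d^3/n^2\ge8000>3\|x\|^4.$$

By (9), the ratio $s_1(X)/\|x\|$ is bounded in $L^8$. If it tended to $1$ in probability, its fourth moment would also tend to $1$, a contradiction. ∎
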